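# THE MINIMAX SIZE OF SURE SCREENING IN HIGH-DIMENSIONAL LATENT CLASS ANALYSIS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Feature screening shortens the list of covariates that enter a latent class analysis (LCA), and its user must decide how many to keep. We determine this number when the response distributions within classes are unspecified and the features are only assumed to be bounded, with a well-conditioned covariance matrix. Suppose there are $n$ observations and $s$ relevant features, whose coefficients may be polynomially small. For a fixed number $Q$ of classes, the smallest size that permits sure screening has exact order $s(\log n)^{Q-1}$. Exact selection is impossible, because the relevant set is not identifiable. When $Q$ diverges, a list of size polynomial in $n$ suffices if and only if $Q=O(\log n)$. When $Q$ is a power of $n$, the required size is $n^{\Theta(\log n)}$. The same conclusions hold for weakly separated Gaussian classes. For fixed $Q$, we attain the optimal size in polynomial time, without an initial estimate.

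*Key words and phrases:* Feature screening, Latent class analysis, Minimax lower bound, Partial identification, Phase transition.

## 1. Introduction

In an LCA with covariates, a response is drawn from one of several unobserved classes, and the class probabilities follow a multinomial logistic regression on the features. When the number of features $p$ is very large, one first wants to discard most of them without losing any that affect class membership. The basic question is how short the retained list can be.

Variable selection for such models was studied by Khalili (2010) and Ghosh et al. (2011). For regression, Fan and Lv (2008) introduced sure screening, and Wang (2009) and Xu and Chen (2014) gave versions that use joint effects. Dong et al. (2023) brought screening to LCA through an EM procedure with hard and soft thresholding. They proved sure screening for Gaussian responses and $Q=O(n^\zeta)$ classes, with a list whose size is at most a power of $n$. They chose that size by a rule of thumb, and left mixed-type and nonparametric responses open.

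Their proof assumes that the log-likelihood is concave on a given domain and has restricted curvature at the truth. In regression, such properties follow from eigenvalue conditions on the design. With hidden labels, existing work assumes much more about the features. Cai, Ma, and Zhang (2019) and L. Zhang et al. (2026) model them as Gaussian or transformed Gaussian mixtures. Q. Zhang, Tian, and Li (2026) identify a logistic model under unknown label noise by requiring the features to fill an open set, which excludes indicators and interactions. Experience with presence-only data shows that identification through the logistic form is fragile (Ward et al. (2009); Hastie and Fithian (2013)).

We ask what can be screened under the ordinary eigenvalue condition. Models with different relevant features can then generate exactly the same data. Nevertheless, all models compatible with the data draw their relevant features from one list, and we find its minimax size $\kappa^*$:
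$$\kappa^*\asymp s(\log n)^{Q-1}\quad\text{for fixed }Q,\qquad \log\frac{\kappa^*}{s}\asymp\log\binom{Q-1+\lceil\log n\rceil}{Q-1}\quad\text{in general}.$$
With observed labels, size $s$ suffices under the same conditions. The inflation is therefore the cost of not knowing the classes. Only conditional means of the response are used, so categorical, mixed-type and nonparametric responses are covered. Verzelen (2012) proved limits on screening in linear regression that come from a shortage of data, whereas our obstruction persists with infinite data.

Our methods draw on several earlier ideas. Kelner et al. (2023, Lemma 2.4) showed that $s$-sparse vectors near an $N$-dimensional subspace concentrate on $(7s)^{2s+1}N$ coordinates. Their statement holds at all scales simultaneously. We need one scale, and obtain $2sN$ coordinates by the maximal-volume principle (Goreinov and Tyrtyshnikov (2001)). Our algorithm combines the calibrated least squares idea of Agarwal et al. (2014) with forward regression and the residual screening of Fan and Lv (2008). Its last step uses submodular minimization, which Hardt and Moitra (2013) applied to subspace recovery.

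Section 2 describes the model and two screening procedures. Section 3 states the results, and Section 4 discusses their limits. Complete proofs follow in the Supplementary Material.

## 2. Feature screening without identifiability

### 2.1 Model setup and notation

We observe $n$ independent copies of $(x,y)\in\mathbb R^p\times\mathbb R^r$. The latent class $Z\in\{1,\dots,Q\}$, with $Q\ge2$, satisfies
$$\Pr(Z=m\mid x)=\pi_m(x)=\frac{\exp\{u_m(x)\}}{\sum_{l=1}^Q\exp\{u_l(x)\}},\qquad u_m(x)=\alpha_m+x^\top\beta_m,\quad u_Q=0. \tag{2.1}$$
Given $x$ and $Z=m$, the response has an unknown law $P_m$ with mean $\mu_m$. Its coordinates may be any summaries of the raw outcomes, such as scores or category indicators. Put $d=Q-1$ and
$$T(x)=\mathrm E(y\mid x)=\sum_m\pi_m(x)\mu_m .$$
The relevant set $S^*$ is the union of the supports of $\beta_1,\dots,\beta_d$.

Fix a constant $K\ge10$ and a separation $\Delta\in(0,1/3]$. Let $\Theta$ be the set of parameters $\theta=(\alpha,\beta,\mu)$ such that
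$$|S^*|\le s,\qquad |\alpha_m|+\|\beta_m\|_1\le K,\qquad \|\mu_m\|_\infty\le K\quad\text{for all }m, \tag{2.2}$$
$$\Delta\|\gamma\|_\infty\le\Big\|\sum_{m=1}^Q\gamma_m\mu_m\Big\|_\infty\le K\Delta\|\gamma\|_\infty\quad\text{whenever }\sum_m\gamma_m=0. \tag{2.3}$$
Thus the class means form a nondegenerate simplex of size $\Delta$. Quantities computed from a candidate $\theta$ carry the superscript $\theta$, and unmarked quantities refer to the true parameter $\theta^*$. We write $\|\cdot\|$ for the Euclidean or operator norm, and $c,C$ for positive constants that may change between uses.

### 2.2 Screening by a confidence set

The first procedure keeps the features needed by any model that fits the data. For each set of $s$ features, take a maximal $n^{-3}$-separated subset, in supremum norm, of the parameters in $\Theta$ supported on that set. Let $\Theta_0$ be the union of these subsets. Define
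$$H=s\log p+Q(s+r)\log n,\qquad \delta_n=\frac Q\Delta\sqrt{\frac{rH}{n}},\qquad L_n(\theta)=\frac1n\sum_{i=1}^n\|y_i-T^\theta(x_i)\|^2,$$
$$\mathcal C=\Big\{\theta\in\Theta_0:\ L_n(\theta)\le\min_{\Theta_0}L_n+C_0rH/n\Big\},\qquad \mathcal B=\{\beta^\theta_m:\theta\in\mathcal C,\ m\le d\}.$$
The set $\mathcal B$ need not shrink to the true coefficients as $n$ grows. We will show that it lies close to a subspace of low dimension, so that the following fact applies.

**Proposition 1.** *Suppose every element of a finite set $\mathcal B\subset\mathbb R^p$ is within distance $\epsilon$ of a subspace of dimension at most $N$. Choose $\min(2N-1,\operatorname{rank}\mathcal B)$ elements that span a parallelepiped of maximal volume. Then every element of $\mathcal B$ is within $2\epsilon$ of their span.*

Given a tolerance $\delta\in[\delta_n,1/2]$, put
$$D=\lceil C_0'\log(1/\delta)\rceil,\qquad N=\binom{d+D}{d}.$$
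Let $\hat S$ be the union of the supports of the vectors chosen in Proposition 1. If a lower bound $b$ on the nonzero coefficients is available, we also use
$$\tilde S=\{j:\ |\beta_j|\ge b/2\text{ for some }\beta\in\mathcal B\}.$$

### 2.3 A polynomial-time procedure

The preceding procedure searches over all supports. For fixed $Q$ this search can be avoided. Let $X$ be the design matrix with centered columns $X_j$, and let $P_S$ project onto the columns indexed by $S$. For vectors or matrices with $n$ rows, write $\langle A,A'\rangle_n=n^{-1}\operatorname{tr}(A^\top A')$, with norm $\|\cdot\|_n$.

Let $\Phi$ have $N$ columns that are orthonormal for this inner product, and let $\delta\le1$. Set
$$G_S=\delta^2I+n^{-1}\Phi^\top(I-P_S)\Phi .$$
The routine $\mathrm{Forward}(\Phi)$ starts from $S=\emptyset$. It adds a feature $j$ whenever
$$\det G_{S\cup\{j\}}\le\{1-1/(16K^2s)\}\det G_S,$$
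and stops when there is no such feature.

**Proposition 2.** *The output satisfies $|S|\le16K^2sN\log(2/\delta^2)$. Suppose that*
$$(2K)^{-1}\|\beta\|^2\le\|X\beta\|_n^2\le2K\|\beta\|^2 \tag{2.4}$$
*for every $\beta$ with at most $|S|+s$ nonzero entries. Then, for every $s$-sparse $\beta$ and every $a\in\mathbb R^N$,*
$$\|\beta_{S^c}\|\le\sqrt{2K}\,\big(3\|X\beta-\Phi a\|_n+\delta\|a\|\big).$$

One run therefore screens for all sparse linear predictors near the column space of $\Phi$. We take $\Phi$ to consist of polynomials in the current fitted mean. For $\hat T\in\mathbb R^{n\times d}$, evaluate the monomials of degree at most $D$ at the rows of $\hat T$, and let $\Phi(\hat T)$ be the resulting Gram–Schmidt basis. All orderings and ties are resolved by fixed rules.

**Algorithm 1** (Calibrated forward screening). The inputs are $K,s,b,\Delta$, a tolerance $\delta<b$, and $D=\lceil C_2\log n\rceil$.

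*Step 1.* Choose $d$ of the $r$ response coordinates, divide them by $\Delta$, and collect them in $Y\in\mathbb R^{n\times d}$. Round the mean row of $Y$ to the nearest integer point. Let $\mathcal K$ be the cube of half-width $K+1$ around this point, and set every row of $\hat T$ equal to the point.

*Step 2.* Repeat the following $D$ times.

- (2a) Compute $\Phi=\Phi(\hat T)$ and $S=\mathrm{Forward}(\Phi)$. Let $A$ contain the $s$ features with the largest $\|X_j^\top(Y-\hat T)\|$.
- (2b) Let $\Pi$ project onto the columns of $\Phi$ and $X_{S\cup A}$. Round the coordinates of $\Pi(Y-\hat T)$, in the Gram–Schmidt basis of these columns, to multiples of $1/n$.
- (2c) Add the result to $\hat T$, and project each row onto $\mathcal K$.

*Step 3.* Recompute $\Phi$ and $S$, and put $V=(X_S^\top X_S)^{-1}X_S^\top\Phi$. For $U\subseteq S$, let $\Gamma_U=\delta^2I+V_{S\setminus U}^\top V_{S\setminus U}$, where the subscript on $V$ selects rows. Find a minimizer $\hat U$ of
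$$\log\det\Gamma_U+|U|\,s^{-1}\log(b/\delta). \tag{2.5}$$

*Step 4.* Return the union of the sets $\hat U$ over all choices in Step 1.

Although (2.5) has an $L_0$ penalty, it is a submodular function of $U$. It can therefore be minimized exactly in polynomial time.

## 3. Theoretical properties

We use the following conditions.

(A1) $\theta^*\in\Theta$.

(A2) $\|x\|_\infty\le K$, and the eigenvalues of $\Sigma=\mathrm{Cov}(x)$ lie in $[1/K,K]$.

(A3) $\mathrm E[\exp\{t(y_j-\mu_{mj})\}\mid Z=m]\le\exp(Kt^2)$ for all $t$, all coordinates $j$ and all $m$.

(A4) Every nonzero coefficient satisfies $|\beta_{mj}|\ge b$.

(A5) $p=\lceil\exp(n^\tau)\rceil$, $b=n^{-\tau_1}$, $s=\lceil n^{\tau_2}\rceil$, $\Delta=n^{-\tau_3}/3$, $Q=O(n^\zeta)$ and $Q\le r\le KQ$. The exponents are fixed, with $\tau,\tau_2>0$, $\tau_3,\zeta\ge0$ and
$$\tau_2<\tau_1<(1-\tau-\tau_2-5\zeta)/2-\tau_3 .$$

Condition (A2) is the usual design condition of sparse regression. Condition (A3) imposes neither a parametric form nor independence between response coordinates. In (A5), the bound $\tau_2\le\tau_1$ is already needed for one class to have $s$ relevant features under (2.2). The upper bound on $\tau_1$ keeps the signal above the statistical error $\delta_n$.

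Define the *minimax screening size* $\kappa^*$ as the least $\kappa$ for which some procedure returns at most $\kappa$ features and retains $S^*$ with probability at least $1/2$ in every model satisfying (A1)–(A4). The procedure may be randomized, may know $K,s,b,\Delta,Q$, and has no computational limit.

**Theorem 1.** (Minimax screening size). *Assume (A5). As $n\to\infty$, the following hold.*

(a) *If $Q$ is fixed, then $\kappa^*\asymp s(\log n)^{Q-1}$.*

(b) *For any sequence $Q$ allowed by (A5),*
$$\log(\kappa^*/s)\asymp\log\binom{Q-1+\lceil\log n\rceil}{Q-1}.$$
*In particular, $\kappa^*=n^{O(1)}$ if and only if $Q=O(\log n)$. If $Q\asymp n^\zeta$ with $\zeta>0$, then $\kappa^*=n^{\Theta(\log n)}$.*

(c) *If $\tau_3\ge1/4$, both statements remain true when the models are restricted to $P_m=\mathcal N(\mu_m,I)$.*

*The upper bounds are attained with probability tending to one.*

Once $Q/\log n\to\infty$, no method can guarantee a reduction to fewer than $n$ features, which is the usual aim of screening. This does not contradict Dong et al. (2023). It shows that their assumption on the likelihood cannot be replaced by an eigenvalue condition on the features, even for Gaussian classes.

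Theorem 1 follows from two finite-sample results.

**Theorem 2.** (Sure screening). *Let $s,Q,r\le n\le p$ and $\delta_n\le\delta\le1/2$, and assume (A1)–(A3). There are constants $C_0,C_0',C_1$, depending only on $K$, such that the following hold with probability at least $1-2/n$.*

(a) *$|\hat S|\le2sN$ and $\max_m\|\beta_{m,\hat S^c}\|\le C_1\delta$.*

(b) *If (A4) holds with $b>2C_1\delta$, then $S^*\subseteq\tilde S\subseteq\hat S$.*

(c) *Under the assumptions of (b), $\tilde S=S^*$ in each of two cases: the class means are known and held fixed in $\Theta$; or $\mathrm E\,\mathrm{Var}(x_j\mid x_{-j})>(2C_1\delta/b)^2$ for every $j$.*

For fixed $Q$ and $r$, we have $\delta_n\asymp\Delta^{-1}\sqrt{s\log p/n}$. Part (a) with $\delta=\delta_n$ then shows that only $o(s)$ relevant features are lost as soon as $b\gg\Delta^{-1}\sqrt{\log p/n}$.

Part (c) locates the source of the inflation. It arises only when the class means are unknown and some feature is nearly a function of the others, as happens with interactions or basis expansions. When no feature is nearly such a function, the same procedure selects exactly.

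**Theorem 3.** (Indistinguishable models). *Let $r\ge Q$, and let $h\ge4$ be a power of two. Let the integers $k,d_0,J$ satisfy either*

(i) *$k=d_0=d$ and $J=\lceil h/(4d)\rceil^d$; or*

(ii) *$2\le k\le d_0\le d/2$ and $J=\binom{d_0}{k}(h/4)^k$.*

*Suppose that, for a sufficiently large absolute constant $C_3$,*
$$h^k+d_0h\le s/2,\qquad bs\le e^{-C_3kh},\qquad p\ge s\binom{d_0}{k}h^k. \tag{3.1}$$
*Then there are $J$ models satisfying (A1)–(A4), with $y\in\{0,1\}^r$, that give the same law of $(x,y)$. Each has at least $s/2$ relevant features that are irrelevant in all the others. Every procedure that returns at most $\kappa$ features retains $S^*$ with probability at most $2\kappa/(sJ)$ in one of these models.*

*If $\Delta\le1/6$ and each $P_m$ is replaced by $\mathcal N(\mu_m,I)$, the last conclusion holds with the bound $[2\kappa\exp\{n(6\Delta)^4\}/(sJ)]^{1/2}$.*

These models describe under-reporting. A subject in class $m<Q$ reports that class with an unknown probability, and a subject in class $Q$ reports nothing. Different reporting probabilities explain the same data through different features.

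**Theorem 4.** (Optimal size in polynomial time). *Let $Q$ be fixed, and assume (A1)–(A5) with $\zeta=0$. Take $\delta=n^{-\tau_0}$, where $\tau_1<\tau_0<(1-\tau-\tau_2)/2-\tau_3$, and take $C_2$ sufficiently large in terms of $K$ and $Q$. With probability tending to one, uniformly over the models, Algorithm 1 returns a set that contains $S^*$ and has size $O\{s(\log n)^{Q-1}\}$. It uses $O\{nps(\log n)^C\}$ real operations.*

The number of classes affects the running time only through constants and the logarithmic factor. The algorithm starts from a constant fit and never estimates the class means.

## 4. Conclusion

Under a standard design condition, screening and selection in an LCA are different problems. Selection can be impossible at every sample size, while screening succeeds with a list whose size we have determined. A list of polynomial size exists precisely when the number of classes is at most logarithmic.

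The results have several limits. For diverging $Q$, we determine only the order of $\log(\kappa^*/s)$, and our upper bound uses exhaustive search. The Gaussian lower bound requires weak separation, although the general lower bound does not. For fixed $Q$ and $\sqrt{\log p/n}\ll b\Delta\lesssim\sqrt{s\log p/n}$, we lose only $o(s)$ relevant features, but do not prove that none is lost. The constants in Algorithm 1 are theoretical, and we have not studied it numerically.

## Supplementary Material

### S1. Proofs of Proposition 1 and Theorem 2

**Proof of Proposition 1.** Suppose $\beta\in\mathcal B$ lies outside the span of the chosen vectors. Together with them it forms a set of $2N$ independent vectors, with Gram matrix $G$. Let $\varrho_i$ be the distance from the $i$th vector to the span of the others. It equals the volume of all $2N$ vectors divided by the volume without the $i$th. By maximality, the distance $\varrho$ belonging to $\beta$ is the smallest. Since $(G^{-1})_{ii}=\varrho_i^{-2}$, we have $\operatorname{tr}G^{-1}\le2N/\varrho^2$.

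By the Eckart–Young theorem, the $N$ smallest eigenvalues of $G$ sum to at most $2N\epsilon^2$. The Cauchy–Schwarz inequality gives $\operatorname{tr}G^{-1}\ge N^2/(2N\epsilon^2)$. Hence $\varrho\le2\epsilon$. ∎

We need an approximation to the logarithm that remains well behaved when a fitted probability is negative.

**Lemma 1.** *Let $0<a_0<1$ and $B\ge1/a_0$. There are $c,C>0$, depending only on $a_0$ and $B$, with the following property. For each $\delta\in(0,1/2]$, some polynomial $\psi$ of degree at most $C\log(1/\delta)$ satisfies*
$$|\psi-\log|\le\delta\ \text{ on }[a_0,B],\qquad c\le\psi'\le C\ \text{ on }[-B,B].$$

*Proof.* Let $F$ be the distribution function of $\mathcal N(a_0/2,1/t)$, for large $t$. The function
$$\phi(z)=F(z)\frac{1-e^{-tz^2}}{z}+1-F(z)$$
is entire, and $|\phi|\le e^{Ct}$ on the complex disc $|z|\le2B$.

For real $z$ we have $|1-e^{-tz^2}|/|z|\le\sqrt t$. Gaussian tail bounds show that, up to an error $Ce^{-ct}$, the function $\phi$ equals $1$ on $[-B,a_0/4]$, a convex combination of $1$ and $1/z$ on $[a_0/4,B]$, and $1/z$ on $[a_0,B]$.

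By Cauchy's estimates, the Taylor polynomial of $\phi$ of degree $\lceil C't\rceil$ is within $e^{-t}$ of $\phi$ on $[-B,B]$. Integrate this polynomial from $1$ to $z$, and take $t$ to be a large multiple of $\log(1/\delta)$. ∎

**Proof of Theorem 2.** Constants in this proof depend only on $K$.

*Step 1: the confidence set.* Given $x$, each coordinate of $\varepsilon=y-T(x)$ has moment generating function at most $e^{Ct^2}$, by (A3) and Hoeffding's lemma. Hölder's inequality gives
$$\mathrm E(e^{v^\top\varepsilon}\mid x)\le e^{C\|v\|_1^2}\le e^{Cr\|v\|^2}.$$
Fix $\theta$, and put $g=\|T^\theta(x)-T(x)\|^2\le4K^2r$. The difference $L_n(\theta)-L_n(\theta^*)$ is an average of copies of $\Xi=g-2\varepsilon^\top(T^\theta-T)$. For $t=c/r$ with $c$ small,
$$\mathrm E(e^{-t\Xi}\mid x)\le1-tg/4,\qquad \mathrm E(e^{t\Xi}\mid x)\le1+2tg .$$
Also $\log|\Theta_0|\le CH$. By Markov's inequality and a union bound, with probability at least $1-2/n$,
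$$\tfrac14\mathrm Eg-CrH/n\le L_n(\theta)-L_n(\theta^*)\le2\mathrm Eg+CrH/n\qquad\text{for all }\theta\in\Theta_0 .$$

Some $\theta^\circ\in\Theta_0$ is within $n^{-3}$ of $\theta^*$, with both supported on the same $s$ features. It satisfies $\|T^{\theta^\circ}-T\|_\infty\le Cn^{-2}$ and $\|\beta_m^{\theta^\circ}-\beta_m\|\le n^{-2}$. For $C_0$ large, we conclude that
$$\theta^\circ\in\mathcal C,\qquad \mathrm E\|T^\theta(x)-T(x)\|^2\le CrH/n\quad\text{for all }\theta\in\mathcal C. \tag{S.1}$$
Here and below, expectations over $x$ treat $\theta$ as fixed.

*Step 2: a common subspace.* Fix $\theta\in\mathcal C$. By (2.3) and the Hahn–Banach theorem, there are affine functions $\lambda_m$ on $\mathbb R^r$, with Lipschitz constant $Q/\Delta$ for the supremum norm, such that
$$\lambda_m(T^\theta(x))=Q\pi^\theta_m(x)\in[a_0,1/a_0],\qquad a_0=e^{-2K^2}.$$
By (S.1), $\|\lambda_m(T)-\lambda_m(T^\theta)\|_{L_2}\le C\delta_n$. For any $x,x'$ in the support of the design, the upper bound in (2.3) gives
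$$|\lambda_m(T(x))-\lambda_m(T(x'))|\le QK\|\pi(x)-\pi(x')\|_\infty\le K/a_0 .$$
Together, these bounds show that $|\lambda_m(T(x))|\le B$ almost surely, where $B\ge1/a_0$ depends only on $K$.

Take $\psi$ from Lemma 1, and choose $C_0'$ so that its degree is at most $D$. Since $u_m^\theta=\log\lambda_m(T^\theta)-\log\lambda_Q(T^\theta)$,
$$\big\|u_m^\theta-\{\psi(\lambda_m(T))-\psi(\lambda_Q(T))\}\big\|_{L_2}\le C\delta. \tag{S.2}$$
The function in braces belongs to the space $\mathcal P$ of polynomials of degree at most $D$ in the true probabilities $\pi_1(x),\dots,\pi_d(x)$. This space has dimension at most $N$ and does not depend on $\theta$ or $m$.

The linear map $f\mapsto\Sigma^{-1}\mathrm{Cov}(x,f)$ has norm at most $\sqrt K$ from $L_2$ to $\mathbb R^p$, and it sends $u_m^\theta$ to $\beta_m^\theta$. Hence every element of $\mathcal B$ is within $C\delta$ of the image of $\mathcal P$.

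*Step 3: conclusions.* Proposition 1 gives $\|\beta_{\hat S^c}\|\le C\delta$ for all $\beta\in\mathcal B$, and clearly $|\hat S|\le2sN$. Since $\theta^\circ\in\mathcal C$, parts (a) and (b) follow for $C_1$ large.

For (c), let $j\notin S^*$ and $\theta\in\mathcal C$. If the means are known, then $\lambda_m(T)=Q\pi_m$. So (S.2) gives $\|u_m^\theta-u_m\|_{L_2}\le C\delta$, and $|\beta^\theta_{mj}|\le C\delta<b/2$. In the second case, functions in $\mathcal P$ depend only on $x_{-j}$. So (S.2) gives $(\beta_{mj}^\theta)^2\,\mathrm E\,\mathrm{Var}(x_j\mid x_{-j})\le C\delta^2$, and again $|\beta^\theta_{mj}|<b/2$. Thus $j\notin\tilde S$. ∎

### S2. Proof of Theorem 3

Constants in this section are absolute. We first construct $J$ sets of class probabilities with the same observable consequences. We then construct one design in which all their logits are sparse linear functions.

*Step 1: class probabilities.* Write $h=2^\ell$. The grid $\mathcal G=\{-1+4i/h:0\le i<h\}$ lies in $[-1,3)$ and contains $-1$, $0$ and $2$. With independent uniform signs $\epsilon_{ji}$, put
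$$\xi_j=1-2/h+\sum_{i=1}^{\ell}2^{1-i}\epsilon_{ji},\qquad j\le d_0 .$$
Then $\xi$ is uniform on $\mathcal G^{d_0}$. Let $\eta=1/(90k)$, and let $\mathcal V_0$ consist of the vectors in $\mathcal G^{d_0}$ with at most $k$ nonzero entries. For $v\in\mathcal V_0$ we have $|\eta v^\top\xi|\le1/10$, and we set
$$f_v=-\log(1-\eta v^\top\xi).$$

Define an index set $\mathcal V\subset\mathcal V_0$, a random vector $t\in\mathbb R^d$, and vectors $w=w(v)\in\mathbb R^d$ as follows.

- In case (i), take $\mathcal V=(\mathcal G\cap[2,2+1/d))^d$, $t=\eta\xi$ and $w=v$.
- In case (ii), let $\mathcal V$ consist of the vectors with exactly $k$ nonzero entries, all in $\mathcal G\cap[2,3)$. Take $t=(\xi,-\xi,0)/30$ and $w=2\cdot\mathbf 1+(v,0,0)/(3k)$.

In both cases $|\mathcal V|=J$, and
$$\|t\|_\infty\le1/10,\qquad 2\le w_m\le3,\qquad \|w-2\cdot\mathbf 1\|_1\le1,\qquad w^\top t=\eta v^\top\xi .$$
Put $W=1+\sum_mw_m\in[Q,2Q]$. Model $v$ has class probabilities
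$$\pi_m=w_m(1+t_m)/W\quad(m\le d),\qquad \pi_Q=(1-w^\top t)/W,$$
and hence logits
$$u_m^v=\log w_m+\log(1+t_m)+f_v. \tag{S.3}$$

*Step 2: responses.* Let $\Delta'=3\Delta W/Q\in[3\Delta,6\Delta]$ and $\rho_m=\Delta'/w_m\in[\Delta,3\Delta]$. Write $\mathbf e_m$ for the coordinate vectors. In class $m\le d$, let $y=\mathbf e_m+\mathbf e_Q$ with probability $\rho_m$, and $y=0$ otherwise. In class $Q$, let $y=0$. Then
$$\Pr(y=\mathbf e_m+\mathbf e_Q\mid\xi)=\pi_m\rho_m=3\Delta(1+t_m)/Q, \tag{S.4}$$
which does not depend on $v$. Condition (A3) and the bound on $\|\mu_m\|_\infty$ are immediate.

To check (2.3), let $\sum_m\gamma_m=0$ and put $z_m=\gamma_m\rho_m$ for $m\le d$. Then
$$\Big\|\sum_m\gamma_m\mu_m\Big\|_\infty=\max(\|z\|_\infty,|\mathbf 1^\top z|),\qquad \Delta'\|\gamma\|_\infty=\max\Big(\max_m w_m|z_m|,\ |w^\top z|\Big).$$
Since $|w^\top z-2\cdot\mathbf 1^\top z|\le\|z\|_\infty$, the second quantity lies between one and three times the first. This proves (2.3).

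*Step 3: Walsh coefficients.* For a set $I$ of pairs $(j,i)$, let $\chi_I=\prod_{(j,i)\in I}\epsilon_{ji}$ and $\hat f(I)=\mathrm E(f\chi_I)$. Let $A(I)$ be the set of indices $j$ that occur in $I$. Let $\mathcal I$ consist of the nonempty $I$ with $|A(I)|\le k$. Apart from its constant term, each $u_m^v$ has Walsh coefficients only on $\mathcal I$. For fixed $v$, at most $h^k+d_0h$ such sets occur over all $m$.

The sum of the absolute Walsh coefficients is a submultiplicative norm. It is at most $1/10$ for both $t_m$ and $\eta v^\top\xi$. The power series of the logarithm therefore gives
$$\sum_I|\hat u_m^v(I)|\le\log3+2\log(10/9)\le2. \tag{S.5}$$

We next bound the nonzero coefficients from below. Fix $I\in\mathcal I$, and put $q=|I|$ and $\omega_I=\prod_{(j,i)\in I}2^{1-i}$. Writing each difference over a sign as an integral shows that, for smooth $F$,
$$\mathrm E\{\chi_IF(a^\top\xi)\}=\omega_I\,F^{(q)}(z)\prod_{(j,i)\in I}a_j$$
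for some $z$ between the extreme values of $a^\top\xi$. After division by $\omega_I(q-1)!$, a nonzero coefficient of $f_v$, $v\in\mathcal V$, thus has magnitude in
$$[(2\eta/1.1)^q,\ (3\eta/0.9)^q].$$
Likewise, a nonzero coefficient of $\log(1+t_m)$ has magnitude in $[(\sigma/1.1)^q,(\sigma/0.9)^q]$, where $\sigma=\eta$ in case (i) and $\sigma=1/30$ in case (ii).

In either case, when both coefficients are nonzero, the smaller is at most $2/3$ of the larger. Hence every nonzero coefficient of $u_m^v$ on $\mathcal I$ satisfies
$$|\hat u_m^v(I)|\ge\tfrac13\omega_I(q-1)!\,(99k)^{-q}\ge e^{-Ckh}. \tag{S.6}$$
The last inequality uses $q\le k\ell$, $\omega_I\ge2^{-k\ell^2/2}$ and $q!\ge k^qe^{-k}$.

*Step 4: a dual system.* We construct functions $\varphi_v$ of $\xi$, for $v\in\mathcal V$, such that
$$\mathrm E(\varphi_{v'}u_m^v)=\mathbb 1\{v=v'\},\qquad |\varphi_v|\le e^{Ckh},\qquad \hat\varphi_v(I)=0\text{ unless }A(I)=\operatorname{supp}v. \tag{S.7}$$

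Fix a set $A$ of $k$ coordinates. Let $\mathcal V_A$ consist of all vectors in $\mathcal G^{d_0}$ whose support is exactly $A$. For $g\in\mathcal V_A$, define the mixed difference
$$\partial_gf=\sum_{A'\subseteq A}(-1)^{|A\setminus A'|}\,\mathrm E\big(f\mid\xi_{A'}=g_{A'},\ \xi_{A\setminus A'}=0\big).$$
We can write $\partial_gf=\mathrm E(f\phi_g)$, where $\phi_g$ is a function of $\xi_A$ bounded by $h^k$. Moreover, $\partial_gf=0$ if $f$ does not depend on some $\xi_j$ with $j\in A$.

Consider the matrix $M=(\partial_gf_v)_{g,v\in\mathcal V_A}$. In multi-index notation, expansion of the logarithm gives
$$M_{gv}=\sum_{\nu\in\{1,2,\dots\}^A}a_\nu g^\nu v^\nu,\qquad a_\nu=\eta^{|\nu|}(|\nu|-1)!/\nu!>0 .$$
If all $\nu_j<h$, then
$$\frac{|\nu|!}{\nu!\,k^{|\nu|}}\ge\Big(\frac{|\nu|}{ekh}\Big)^{|\nu|}\ge e^{-kh},$$
so $a_\nu\ge e^{-Ckh}$. Every term of the series for $M$ is positive semidefinite. Therefore
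$$M\succeq e^{-Ckh}(UU^\top)^{\otimes k},\qquad U=(z^i)_{z\in\mathcal G\setminus\{0\},\ 1\le i<h}.$$

The columns of $U^{-1}$ are the coefficient vectors of the Lagrange polynomials for $\mathcal G$ at its nonzero nodes. At the node $-1+4i/h$, this vector has $\ell_1$ norm at most
$$\frac{4^{h-1}}{(4/h)^{h-1}\,i!\,(h-1-i)!}\le(2e)^h .$$
It follows that $\|M^{-1}\|\le e^{Ckh}$.

For $v\in\mathcal V\cap\mathcal V_A$, put $\varphi_v=\sum_g(M^{-1})_{vg}\phi_g$. The last two properties in (S.7) follow from those of $\phi_g$. Also $\mathrm E(\varphi_vf_{v'})=\mathbb 1\{v=v'\}$ for every $v'\in\mathcal V_0$, because any support other than $A$ omits a coordinate of $A$.

Finally, $\varphi_v$ is orthogonal to constants and to $\log(1+t_m)$. In case (i), this holds because $\log(1+t_m)=-f_{-\mathbf e_m}$ and $-\mathbf e_m\in\mathcal V_0\setminus\mathcal V$. In case (ii), it holds because $k\ge2$. With (S.3), this proves (S.7).

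*Step 5: the features.* Let $s_0=\lceil s/2\rceil$. Take further independent uniform signs $z_{vj}$, for $v\in\mathcal V$ and $j\le s_0$. The features are these signs together with
$$x_I=\chi_I-b\sum_{v\in\mathcal V}\hat\varphi_v(I)\sum_{j\le s_0}z_{vj},\qquad I\in\mathcal I .$$
By (3.1) there are at most $p$ of them. Add independent signs to reach $p$. Parseval's identity and (S.7) give the exact representation
$$u_m^v=\mathrm Eu_m^v+\sum_{I\in\mathcal I}\hat u_m^v(I)\,x_I+b\sum_{j\le s_0}z_{vj}.$$
So every model has the form (2.1), with at most $s$ relevant features. The block $(z_{vj})_{j\le s_0}$ is relevant in model $v$ only. The bounds (2.2) and (A4) follow from (S.5), (S.6) and (3.1).

To check (A2), consider the matrix $\Lambda$ with entries $\Lambda_{I,(v,j)}=b\hat\varphi_v(I)$. By (S.7), its absolute row and column sums are at most $bsh^ke^{Ckh}$, which is at most $1/2$ for $C_3$ large. Thus $\|x\|_\infty\le3/2$ and $\|\Lambda\|\le1/2$. The variables $\chi_I$ and $z_{vj}$ are centered and orthonormal, so the eigenvalues of $\Sigma$ lie in $[1/4,9/4]$.

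*Step 6: the probability bounds.* By (S.4), all the models give the same law of the data. Let $\mathcal A_v$ be the event that the procedure retains the whole block of model $v$. The blocks are disjoint, so $\sum_v\mathbb 1(\mathcal A_v)\le2\kappa/s$. Taking expectations proves the first bound.

For Gaussian classes, let $\Pr_0$ be the law with the same design and $y\mid x\sim\mathcal N(T(x),I)$. It does not depend on $v$. The vectors $\bar\mu_m=\mu_m-T(x)$ have norm at most $6\Delta\le1$, and $\sum_m\pi_m\bar\mu_m=0$. Given $x$, the second moment under $\Pr_0$ of the likelihood ratio of one observation is
$$\sum_{m,l}\pi_m\pi_l\exp(\bar\mu_m^\top\bar\mu_l)\le1+(6\Delta)^4,$$
since $e^z\le1+z+z^2$ for $|z|\le1$. By the Cauchy–Schwarz inequality, $\Pr_v(\mathcal A_v)^2\le\exp\{n(6\Delta)^4\}\Pr_0(\mathcal A_v)$. Some $v$ has $\Pr_0(\mathcal A_v)\le2\kappa/(sJ)$, which completes the proof. ∎

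### S3. Proof of Theorem 1

Under (A5), $\delta_n\le CQ^{5/2}\Delta^{-1}\sqrt{s\log p/n}=o(b)$. Theorem 2 with $\delta=b/(3C_1)$ gives
$$\kappa^*\le2s\binom{d+\lceil C\log n\rceil}{d}.$$
This is the upper bound in (a). It also gives the upper bound in (b), because
$$\log\binom{d+D}{d}\asymp\min(d,D)\log\frac{2\max(d,D)}{\min(d,D)}, \tag{S.8}$$
and multiplying $D$ by a constant does not change the order of the right side.

For the lower bounds, put $D_0=c\log n$ with $c$ small. Since $\tau_1>\tau_2>0$ and $\tau>0$, condition (3.1) holds for large $n$ whenever $kh\le D_0$ and $d_0\le\sqrt s$. Theorem 3 then gives $\kappa^*\ge sJ/4$.

For fixed $d$, use case (i), with $h$ the largest power of two not exceeding $D_0/d$. Then $J\ge c'(\log n)^d$. This proves (a), and also (b) when $d\le3$.

For $d\ge4$, use case (ii) with
$$d_0=\lfloor\min(d/2,\sqrt s)\rfloor,\qquad k=\min(d_0,\lfloor D_0/8\rfloor),$$
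and $h$ the largest power of two not exceeding $D_0/k$. Then $h\ge8$ and
$$\log J\ge k\log\frac{d_0h}{4k}\ge k\log\max\Big(\frac{2d_0}{k},\frac{D_0}{8k}\Big).$$
If $d/2\le\sqrt s$, this has the order of (S.8) at $D=\lceil\log n\rceil$. Otherwise both have order $(\log n)^2$. Since $J\to\infty$, this proves (b). Its stated consequences follow from (S.8).

Finally, if $\tau_3\ge1/4$, then $n(6\Delta)^4\le16$. The Gaussian part of Theorem 3 gives $\kappa^*\ge sJ/(8e^{16})$, which proves (c). ∎

### S4. Proofs of Proposition 2 and Theorem 4

**Proof of Proposition 2.** We always have $\delta^{2N}\le\det G_S\le2^N$, which bounds the number of additions.

At termination, put $\tilde X_j=(I-P_S)X_j$ for $j\notin S$. Adding $j$ would subtract $g_jg_j^\top$ from $G_S$, where $g_j=\Phi^\top\tilde X_j/(n\|\tilde X_j\|_n)$. The stopping rule says that $g_j^\top G_S^{-1}g_j<1/(16K^2s)$. Since $\|\tilde X_j\|_n^2\le2K$,
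$$\langle\tilde X_j,\Phi a\rangle_n^2\le a^\top G_Sa/(8Ks).$$

Let $v=(I-P_S)X\beta=\sum_{j\notin S}\beta_j\tilde X_j$ and $\rho=\|X\beta-\Phi a\|_n$. By (2.4), $\|\beta_{S^c}\|\le\sqrt{2K}\|v\|_n$. As $\beta$ is $s$-sparse,
$$|\langle v,\Phi a\rangle_n|\le\tfrac12\|v\|_n(a^\top G_Sa)^{1/2}\le\tfrac12\|v\|_n(\delta\|a\|+\|v\|_n+\rho).$$
Also $\|v\|_n^2=\langle v,X\beta\rangle_n\le\rho\|v\|_n+|\langle v,\Phi a\rangle_n|$. Hence $\|v\|_n\le3\rho+\delta\|a\|$, as required. ∎

**Proof of Theorem 4.** Constants may now depend on $K$, $Q$ and the exponents. The contraction constant in Step 2 depends only on $K$ and $Q$.

By (2.3), the $r\times d$ matrix with columns $(\mu_m-\mu_Q)/\Delta$ has singular values in $[c,C]$. By the Cauchy–Binet formula, so does one of its $d\times d$ submatrices, after changing the constants. We prove retention of $S^*$ for this choice of coordinates. The size bound will hold for every choice.

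Write $Y=T+\mathcal E$, where $T$ now denotes the $n\times d$ matrix of rescaled conditional means.

*Step 1: design and noise.* Let $s_1=\lceil s(\log n)^{d+2}\rceil$. For large $n$, Proposition 2 shows that every output $S$ of Forward has $|S|+s\le s_1$, and every $\Pi$ has rank at most $s_1$. By Hoeffding's inequality, the sample covariance is entrywise within $C\sqrt{\log p/n}=o(1/s_1)$ of $\Sigma$, with probability tending to one. Then (2.4) holds for all $s_1$-sparse vectors.

Condition on such a design. Each column of $\mathcal E$ has independent, centered entries with sub-Gaussian scale $C/\Delta$. With probability tending to one, $\|\mathcal E\|_n\le n$ and the mean row of $\mathcal E$ has supremum norm at most $1/2$. On this event:

- all rows of $T$ lie in $\mathcal K$;
- the center of $\mathcal K$ has at most $3^d$ possible values;
- each rounded coordinate in (2b) has at most $Cn^2$ possible values.

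Given the current fit, a round is determined by $S\cup A$ and the rounded coordinates. So all projections used by the algorithm belong to a family that depends only on the design and the true parameter, and has log-cardinality at most $CDs_1\log p$. Add to this family all $P_{A'}$ with $|A'|\le s$.

For a fixed projection $\Pi$ of rank at most $s_1$, a $1/2$-net of the unit sphere of its range gives
$$\Pr\{\|\Pi\mathcal E\|_n^2>C(s_1+z)/(n\Delta^2)\}\le e^{-z}.$$
A union bound and the choice of $\tau_0$ show that, with probability tending to one,
$$\|\Pi\mathcal E\|_n\le\delta\quad\text{for every projection in the family}. \tag{S.9}$$
The rest of the proof is deterministic.

*Step 2: contraction.* Let $\lambda_1,\dots,\lambda_Q$ be $Q$ times the barycentric coordinates of the simplex of rescaled means. They have bounded gradients, sum to $Q$, and are bounded on $\mathcal K$ by a constant $B\ge1/a_0$. They also satisfy
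$$\sum_m\{\lambda_m(z)-\lambda_m(z')\}^2\ge c\|z-z'\|^2 .$$
Take $\psi$ from Lemma 1, of degree at most $D$, and put $F_m=\psi\circ\lambda_m-\psi\circ\lambda_Q$. We apply these functions row by row, and regard $u_m$ as a vector in $\mathbb R^n$. Then $\|u_m-F_m(T)\|_\infty\le2\delta$.

In a given round, let $R=T-\hat T$, $\rho=\|R\|_n$ and $q_m=u_m-F_m(\hat T)$. The constant vector and $F_m(\hat T)$ lie in the column space of $\Phi$, and $u_m-X\beta_m$ is constant. So $q_m=X\beta_m-\Phi a_m$ for some $a_m$ with $\|a_m\|\le C$. The bound on $\psi'$ and Proposition 2 give
$$\|q_m\|_n+\|\beta_{m,S^c}\|\le C(\rho+\delta). \tag{S.10}$$

Put $R_m=\lambda_m(T)-\lambda_m(\hat T)=R\nabla\lambda_m$, so that $\sum_{m\le Q}R_m=0$. Since $\psi'\ge c$,
$$\sum_{m\le d}\langle q_m,R_m\rangle_n\ge\sum_{m\le Q}\big\langle\psi(\lambda_m(T))-\psi(\lambda_m(\hat T)),\,R_m\big\rangle_n-C\delta\rho\ge c\rho^2-C\delta\rho .$$
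On the other hand, $q_m-X_{S^c}\beta_{m,S^c}$ lies in the range of $\Pi$. By (S.10) and (2.4), the left side is at most
$$C(\rho+\delta)\big(\|\Pi R\|_n+n^{-1}\|X_{S^*}^\top R\|_F\big).$$
The definition of $A$, together with (2.4) and (S.9), gives
$$n^{-1}\|X_{S^*}^\top R\|_F\le n^{-1}\|X_A^\top(R+\mathcal E)\|_F+C\delta\le C(\|\Pi R\|_n+\delta).$$
Hence $\|\Pi R\|_n\ge c\rho$ whenever $\rho$ exceeds a large multiple of $\delta$.

Rounding changes the fit by at most $C/\sqrt n\le\delta$. Projection onto $\mathcal K$ does not increase its distance from $T$. The next error is therefore at most
$$\|(I-\Pi)R\|_n+2\delta\le(1-c)\rho+C\delta .$$
The initial error is bounded. For $C_2$ large, the error after $D$ rounds is at most $C\delta$.

*Step 3: pruning.* For the final $\Phi$ and $S$, inequality (S.10) gives $\|X\beta_m-\Phi a_m\|_n\le C\delta$. It also gives $S^*\subseteq S$, because $\delta=o(b)$. By (2.4),
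$$\|V\|^2\le2K,\qquad \|Va_m-\beta_{m,S}\|\le C\delta .$$
Comparing $\hat U$ with the empty set in (2.5) yields
$$|\hat U|\le s\binom{d+D}{d}\frac{\log(1+2K/\delta^2)}{\log(b/\delta)}\le Cs(\log n)^d .$$
This uses only (2.4), so it holds for each of the boundedly many choices of response coordinates.

Comparing $\hat U$ with $\hat U\cup S^*$ yields $\det\Gamma_{\hat U}\le(b/\delta)\det\Gamma_{\hat U\cup S^*}$. Since $\Gamma_{\hat U}\succeq\Gamma_{\hat U\cup S^*}$, all their relative eigenvalues are at least one, and so each is at most $b/\delta$. Consequently,
$$\|(Va_m)_{S\setminus\hat U}\|^2\le a_m^\top\Gamma_{\hat U}a_m\le(b/\delta)\,a_m^\top\Gamma_{\hat U\cup S^*}a_m\le Cb\delta .$$
Thus $\|\beta_{m,\hat U^c}\|\le C\sqrt{b\delta}<b$ for large $n$, and $S^*\subseteq\hat U$.

*Step 4: running time.* If the residualized columns are updated after each addition, one forward step costs $np(\log n)^{O(1)}$ operations. There are $s(\log n)^{O(1)}$ such steps in total, and the projections cost no more.

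Adding $vv^\top$ to a positive definite matrix $\Gamma$ raises its log-determinant by $\log(1+v^\top\Gamma^{-1}v)$, which decreases as $\Gamma$ increases. Submodularity is preserved by taking complements and adding modular functions, so (2.5) is submodular. A submodular function on the subsets of $S$ can be minimized with a number of arithmetic operations and evaluations polynomial in $|S|$ (Schrijver (2000)). Under (A5), this cost is $O(p)$. ∎
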